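# Coded Kalman Filtering Within a Dimension-Free Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum long-run average mean square error in zero-delay joint source-channel coding of a vector Gauss-Markov source over a rank-one additive white Gaussian noise (AWGN) channel with noiseless feedback. The process noise covariance is assumed positive definite. The condition for finite error is known, but the optimal error is not, and linear codes do not always attain it. We show that time-varying linear codes come within a factor $\kappa(s)$ of the best nonlinear code, where $\kappa(s)$ depends only on the signal-to-noise ratio (SNR) $s$. It does not depend on the dimension, the dynamics or the distance to the stability threshold, and it tends to $1$ as $s\to0$. A semidefinite program therefore determines the optimal error up to this factor. We also find the exact worst-case power cost of linearity: linear codes at SNR $s'$ match all codes at SNR $s$, for every source, if and only if $s'/(1+s')\ge\log(1+s)$. At high SNR the factor must grow at least like $s/(e\log s)$, and our upper bound is much larger. The main proof uses an innovations encoder with random directions and a dimension-free concentration inequality for its Kalman filter.

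## I. Introduction

A vehicle that reports its state over a wireless link often has many state variables and one channel use per sample. The receiver needs an estimate at once, so block coding is not available. The usual design sends a linear function of the receiver's current error and decodes with a Kalman filter. The designer then needs to know how much accuracy a more elaborate code could add.

Most results on this system concern whether the error is finite. Han, Sabag, Kostina and Hassibi [1] showed, under structural assumptions on the source, that a time-invariant linear encoder achieves finite error over a rank-one channel exactly when capacity exceeds the sum of the logarithms of the unstable eigenvalue magnitudes. Zaidi et al. [2] treat stabilization by time-varying linear codes. For higher-rank channels, [3] gives sufficient conditions, and Jin et al. [4] characterize finite error for time-invariant linear codes by majorization. The tradeoff between distortion and capacity for linear codes is posed as a direction for future work in [3].

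Less is known about the size of the error. For a scalar source, a linear code attains the causal rate-distortion bound [5], [6]. Linear codes are also optimal for a single output at a terminal time [7]. For vector sources, the causal rate-distortion bound is a semidefinite program [8]; see also [9]. Its optimal sensor generally has several outputs, and a rank-one channel cannot carry them. Quantized realizations lose a rate that grows with the number of outputs [10]. In other problems where decision makers have different information, linear strategies can lose an unbounded factor [11]. We know of no earlier source-independent bound on their loss in the present problem.

This paper proves such a bound. At each SNR, linear codes are within a fixed factor of the causal rate-distortion bound, and hence of every nonlinear code. The same factor applies to the excess cost of linear quadratic Gaussian (LQG) control over the channel. We also determine exactly how much extra power removes the loss in the worst case.

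The difficulty is that the encoder must serve many directions through one channel without wasting rate. Near the stability threshold, any fixed loss of rate makes the error infinite. Our encoder therefore uses the same power at every step and randomizes only its direction. We show that the sensitivity of the filter to each direction is paid for by a contraction of the Riccati map at that step. The contractions telescope, which gives concentration uniformly in time and dimension.

Several tools come from earlier work. Averaging a concave Riccati map over random sensors appears in [12], and a similar concavity underlies randomly pivoted Cholesky [13]. Riemannian contraction of Riccati maps is due to Bougerol [14]. We use the gradient-interpolation and Herbst arguments of [15]. Our direction distribution solves an equation of Tyler's type [16], and the proof of Theorem 3(a) adapts the greedy analysis of the cup game [17].

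Section II defines the source, the channel and the codes. Section III states the results, and Section IV proves them.

Logarithms are natural. We write $S^t=(S_0,\dots,S_t)$ and use $\preceq$ for the semidefinite order. Monotonicity and concavity of matrix maps refer to this order.

## II. Problem Setup

**Definition 1** (AWGN Channel). The channel output is $Y_t=X_t+Z_t$, with $Z_t$ i.i.d. $\mathcal N(0,1)$. At SNR $s>0$, the inputs satisfy $\limsup_T \frac1T\sum_{t<T}\mathbb E X_t^2\le s$. We write
$$\beta=1+s,\qquad \rho=\frac{s}{1+s}.$$

A vector channel with rank-one gain $H$, noise covariance $R\succ0$ and power $p$ reduces to this one by whitening and rotation, with $s=p\,\lambda_{\max}(H^TR^{-1}H)$. This covers both channel classes of [1].

**Definition 2** (Gauss-Markov Source). The source is $S_{t+1}=AS_t+W_t$ in $\mathbb R^k$. The vectors $S_0,W_0,W_1,\dots$ are i.i.d. $\mathcal N(0,Q)$ and independent of the channel noise.

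**Assumption 1.** $Q\succ0$.

This is stronger than the controllability assumed in [1]. We place no condition on $A$.

**Definition 3** (Zero-Delay Feedback Code). A code consists of an encoder $X_t=f_t(S^t,Y^{t-1},U)$ and a decoder $\hat S_t=g_t(Y^{t-1},U)$. The shared randomness $U$ is independent of the source and the channel noise. The code is *linear* if $U$ is Gaussian and all $f_t,g_t$ are linear. Its distortion is
$$D=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|S_t-\hat S_t\|^2 .$$
The infima of $D$ over all codes and over linear codes are $D^*(s)$ and $D_{\rm lin}(s)$.

Positive definite error weights are covered by a change of state coordinates.

**Definition 4** (Innovations Code). Given nonzero directions $v_0,v_1,\dots\in\mathbb R^k$, the encoder sends
$$X_t=\sqrt{\frac{s}{v_t^T\Sigma_tv_t}}\;v_t^T(S_t-\hat S_t),$$
where $\hat S_t$ is the Kalman predictor and $\Sigma_t$ is its error covariance. The power is exactly $s$ at every time. The covariances obey $\Sigma_0=Q$ and
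$$\Sigma_t^+=\Phi_{v_t}(\Sigma_t),\qquad \Sigma_{t+1}=A\Sigma_t^+A^T+Q,\qquad \Phi_v(\Sigma)\triangleq\Sigma-\rho\,\frac{\Sigma vv^T\Sigma}{v^T\Sigma v}. \tag{1}$$

For each fixed sequence of directions, this is a linear code that needs no shared randomness.

**Definition 5** (Admissible Pair). A pair $(P,P^+)$ is admissible at SNR $s$ if
$$P=AP^+A^T+Q,\qquad 0\prec P^+\preceq P,\qquad \det P\le\beta\det P^+ . \tag{2}$$
Let $D_{\rm RD}(s)$ be the infimum of $\operatorname{Tr}P$ over admissible pairs, or $\infty$ if there are none.

This is the causal distortion-rate function at the channel capacity $\frac12\log\beta$. It is computable by semidefinite programming [8].

## III. Main Results

**Theorem 1** (Dimension-Free Factor). Let
$$\kappa(s)=e^{4s/3}(1+s)^{1+s/3}.$$
Under Assumption 1, for every admissible pair there is a nonzero $\Theta\succeq0$ such that the innovations code with i.i.d. directions $v_t\sim\mathcal N(0,\Theta)$ satisfies
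$$\mathbb E\Sigma_t\preceq\kappa(s)P,\qquad \mathbb E\Sigma_t^+\preceq\kappa(s)P^+\qquad\text{for all }t. \tag{3}$$
Moreover,
$$D_{\rm RD}(s)\le D^*(s)\le D_{\rm lin}(s)\le\kappa(s)\,D_{\rm RD}(s). \tag{4}$$

In particular, for every $A$, linear codes achieve finite error whenever any code does. As the SNR decreases to the stability threshold, $D_{\rm lin}$ and $D^*$ diverge at the same order. Since $\kappa(s)=1+\frac73s+O(s^2)$, linear codes are asymptotically optimal at low SNR, uniformly over all sources. The criterion in [1] is the limit superior of the per-time error. By (3), the factor applies to that criterion too, if the directions are treated as shared randomness.

Time variation matters. The steady state of the time-invariant encoder in [1] satisfies $P=APA^T+Q-bb^T$ for some vector $b$. Take $Q=I$ and $A=\operatorname{diag}(a,a+\delta)$ with $1<a^4<\beta$ and $a,\delta>0$. For a unit vector $\xi\perp b$,
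$$\xi^TP\xi\ge a^2\xi^TP\xi-2a\delta\|P\|+1,$$
so $\operatorname{Tr}P\ge1/(2a\delta)$. The diagonal admissible pair with $P^+=P/\sqrt\beta$ shows that $D_{\rm RD}$ stays bounded as $\delta\to0$. Thus that encoder admits no source-independent factor.

**Corollary 1** (LQG Control). Consider the plant $S_{t+1}=AS_t+Bu_t+W_t$ with $(A,B)$ stabilizable and $Q\succ0$. The control $u_t$ depends on $(Y^t,U)$, and the cost is a long-run average quadratic cost with positive definite weights. Let $J_0$ be the optimal cost under perfect state feedback. Let $J^*$ and $J_{\rm lin}$ be the optimal costs over the channel with arbitrary and with linear strategies. Then
$$J_{\rm lin}-J_0\le\kappa(s)(J^*-J_0).$$

The next result measures the loss in power instead of distortion, and it is exact.

**Theorem 2** (Power Cost of Linearity). Let $s,s'>0$. Then $D_{\rm lin}(s')\le D^*(s)$ holds for all sources satisfying Assumption 1, of all dimensions, if and only if
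$$\frac{s'}{1+s'}\ge\log(1+s). \tag{5}$$

The worst-case cost is about $0.23$ dB at $s=0.1$ and $3.5$ dB at $s=1$. For $s\ge e-1$, no finite power suffices for all sources. Finally, we bound the distortion factor at high SNR.

**Theorem 3** (High SNR). Let Assumption 1 hold.

(a) Given an admissible pair, choose $v_t$ as an eigenvector of $P^{-1}\Sigma_t$ for its largest eigenvalue. This deterministic code satisfies $\Sigma_t\preceq(1+s)^{2+\log k}P$ for all $t$.

(b) For every $s>0$, the supremum of $D_{\rm lin}(s)/D^*(s)$ over sources with $D^*(s)<\infty$ is at least
$$\frac{s(1+s)^{1/s}}{e\log(1+s)}. \tag{6}$$

Expression (6) is Specht's ratio at $1+s$. It exceeds $1$ at every SNR and grows like $s/(e\log s)$.

## IV. Proofs

We begin with two facts used throughout.

**Lemma 1** (Properties of the Innovations Code).

(a) The map $\Phi_v$ is monotone, concave and homogeneous of degree one. It satisfies $\Sigma/\beta\preceq\Phi_v(\Sigma)\preceq\Sigma$, $\det\Phi_v(\Sigma)=\det\Sigma/\beta$, and
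$$\Phi_v(\Sigma)^{-1}=\Sigma^{-1}+s\,\frac{vv^T}{v^T\Sigma v}. \tag{7}$$

(b) Suppose the directions are i.i.d. and $\mathbb E\Sigma_t\preceq P'$ for all $t$. Then for almost every sequence of directions,
$$\limsup_T\frac1T\sum_{t<T}\operatorname{Tr}(N\Sigma_t)\le\operatorname{Tr}(NP')\quad\text{for all }N\succeq0.$$
The same holds with $\Sigma_t^+$ in place of $\Sigma_t$.

*Proof.* For every $\xi$,
$$\xi^T\Phi_v(\Sigma)\xi=(1-\rho)\,\xi^T\Sigma\xi+\rho\min_{a\in\mathbb R}(\xi-av)^T\Sigma(\xi-av).$$
This gives monotonicity, concavity and homogeneity. The rest of (a) follows from
$$\Phi_v(\Sigma)=\Sigma^{1/2}(I-\rho uu^T)\Sigma^{1/2},\qquad u=\frac{\Sigma^{1/2}v}{\|\Sigma^{1/2}v\|}. \tag{8}$$

For (b), extend the directions to negative times and start (1) from $Q$ at time $-n$. Every step produces a matrix $\succeq Q$, so the covariance at time $t$ is nondecreasing in $n$. Its limit is a stationary ergodic process that dominates $\Sigma_t$. By monotone convergence, its mean is $\preceq P'$. Apply the ergodic theorem. The argument for $\Sigma_t^+$ is identical. ∎

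For $J\succ0$, define
$$\varphi(J)\triangleq\log\det(AJ^{-1}A^T+Q)+\log\det J=\log\det Q+\log\det(J+A^TQ^{-1}A).$$
This function is concave and strictly increasing. The function $X\mapsto\varphi(X^{-1})$ is convex, because $(X^{-1}+A^TQ^{-1}A)^{-1}$ is concave in $X$. The last condition in (2) reads $\varphi((P^+)^{-1})\le\log\beta$.

The following converse is known [8], [9]. We prove the form that we need, with all quantities conditioned on $U$.

**Lemma 2** (Converse). For a code with finite distortion, put $P_t=\mathbb E\operatorname{Cov}(S_t|Y^{t-1})$ and $P_t^+=\mathbb E\operatorname{Cov}(S_t|Y^t)$. Every sequence of horizons $T\to\infty$ along which $P_T$ is bounded has a subsequence along which $\frac1T\sum_{t<T}(P_t,P_t^+)$ converges to an admissible pair. Hence $D^*(s)\ge D_{\rm RD}(s)$.

*Proof.* We have $P_t^+\preceq P_t$ and $P_{t+1}=AP_t^+A^T+Q$. Let $h_t=h(S_t|Y^{t-1})$ and $h_t^+=h(S_t|Y^t)$. Then
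$$h_t-h_t^+\le\tfrac12\log(1+\mathbb EX_t^2),$$
$$h_{t+1}-h_t^+=h(W_t)-h(S_t|S_{t+1},Y^t)\ge\tfrac12\varphi\big((P_t^+)^{-1}\big).$$
The last inequality bounds the conditional entropy by that of a Gaussian with the linear estimation error covariance $((P_t^+)^{-1}+A^TQ^{-1}A)^{-1}$.

Sum over $t<T$, and note that $h_T$ is bounded above along the chosen horizons. By Jensen's inequality, the average $\bar P^+$ of the $P_t^+$ satisfies $\varphi((\bar P^+)^{-1})\le\log\beta+o(1)$. The averages are bounded, and this inequality keeps $\det\bar P^+$ away from zero. Also, the average $\bar P$ of the $P_t$ satisfies
$$\bar P+(P_T-Q)/T=A\bar P^+A^T+Q.$$
Every limit point is therefore admissible. Suitable horizons exist because the distortion is finite. ∎

### A. Proof of Theorem 1

#### 1) Preliminaries

We need a Poincaré inequality for the direction of a Gaussian vector, with a constant that does not depend on its covariance.

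**Lemma 3.** Let $y$ be a nondegenerate centered Gaussian vector in $\mathbb R^k$, and let $u=y/\|y\|$. Every smooth even function $h$ on the unit sphere satisfies
$$\operatorname{Var}h(u)\le\tfrac23\,\mathbb E\|\nabla_uh(u)\|^2,$$
where $\nabla_u$ is the spherical gradient.

*Proof.* The case $k=1$ is trivial. For $k=2$ we prove the bound with constant $\frac13$. In a suitable angle $\phi$ modulo $\pi$, the density of $u$ is proportional to $1/w$, where $w=1-r\cos2\phi$ and $0\le r<1$.

Let $G=\sum_{j\ne0}c_je^{2ij\phi}$ be real and smooth. Then
$$\frac1{2\pi}\int_0^\pi(G'^2-3G^2)w=\sum_{j\ge1}(4j^2-3)|c_j|^2-r\sum_{j\ge1}(2j-1)(2j+3)\operatorname{Re}(c_j\bar c_{j+1}).$$
This is nonnegative. Indeed,
$$(2j-1)(2j+3)|c_jc_{j+1}|\le\frac{(j+1)(2j-1)^2}{2j}|c_j|^2+\frac{j(2j+3)^2}{2(j+1)}|c_{j+1}|^2,$$
and after summing over $j$ the coefficient of $|c_j|^2$ on the right is exactly $4j^2-3$.

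Center $h$ so that $\int h/w=0$. Let $G$ be the periodic antiderivative of $h/w$ with mean zero. Then
$$\int\frac{h^2}{w}=-\int h'G\le\Big(\int\frac{h'^2}{w}\Big)^{1/2}\Big(\int G^2w\Big)^{1/2}\le\Big(\int\frac{h'^2}{w}\Big)^{1/2}\Big(\frac13\int\frac{h^2}{w}\Big)^{1/2},$$
which is the planar bound.

For general $k$, let $y'$ be an independent copy of $y$, with direction $u'$. Let $\Pi$ be the plane spanned by $y$ and $y'$. In coordinates where $y$ is standard, each of the two vectors is rotation invariant within $\Pi$, conditionally on $\Pi$. Given $\Pi$, therefore, $u$ and $u'$ have the same law, which is that of the direction of a planar Gaussian vector. Hence
$$\operatorname{Var}h(u)=\tfrac12\mathbb E\big(h(u)-h(u')\big)^2\le2\,\mathbb E\operatorname{Var}(h(u)|\Pi)\le\tfrac23\,\mathbb E\|\nabla_uh\|^2.\qquad∎$$

For a smooth function $f$ of a positive definite matrix, let $f'$ be its symmetric matrix gradient and put
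$$|\nabla f|^2(\Sigma)\triangleq\operatorname{Tr}\big[(\Sigma f'(\Sigma))^2\big].$$
This quantity is invariant under congruence and inversion. For $\varepsilon\ge0$, define
$$F(X)\triangleq A(X^{-1}+\varepsilon I)^{-1}A^T+Q .$$
The parameter $\varepsilon$ adds a weak auxiliary sensor, which we remove at the end. The map $F$ is monotone, and $F(cX)\preceq cF(X)$ for $c\ge1$.

**Lemma 4** (Sensitivity and Contraction). Let $f$ be smooth.

(a) $|\nabla(f\circ F)|^2(X)\le|\nabla f|^2(F(X))$.

(b) Let $g=f(\Phi_v(\Sigma))$. Write $\nabla_\Sigma g$ for its gradient at fixed $v$, and $\nabla_ug$ for its spherical gradient in the variable $u$ of (8) at fixed $\Sigma$. Then
$$|\nabla_\Sigma g|^2+\frac1{2s}\|\nabla_ug\|^2=|\nabla f|^2(\Phi_v(\Sigma)). \tag{9}$$

*Proof.* (a) The map $F$ is a composition of inversions and maps $X\mapsto BXB^T+N$ with $N\succeq0$. For the latter, let $Y_0=BXB^T\preceq Y=Y_0+N$, and let $\Lambda$ be the gradient at $Y$. The squared gradient norm of the composition is $\operatorname{Tr}(Y_0\Lambda Y_0\Lambda)\le\operatorname{Tr}(Y\Lambda Y\Lambda)$.

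(b) By congruence, we may take $\Sigma=I$ and $v=u$ equal to the first coordinate vector. Then $\Phi_v(I)=\operatorname{diag}(1/\beta,I)$. Write the gradient of $f$ at this point as $\begin{bmatrix}a&b^T\\b&B\end{bmatrix}$. The right side of (9) is
$$a^2/\beta^2+2\|b\|^2/\beta+\|B\|_F^2.$$

The derivative of $\Phi_v$ at $I$ in a direction $\Delta$ is
$$\Delta-\rho(\Delta uu^T+uu^T\Delta)+\rho(u^T\Delta u)uu^T.$$
It multiplies the entries in the first row or column of $\Delta$ by $1/\beta$ and leaves the others unchanged. Thus
$$|\nabla_\Sigma g|^2=a^2/\beta^2+2\|b\|^2/\beta^2+\|B\|_F^2 .$$
The difference between the two expressions is $2s\|b\|^2/\beta^2$. By (8), $\|\nabla_ug\|^2=4\rho^2\|b\|^2=4s^2\|b\|^2/\beta^2$, which proves (9). ∎

#### 2) Concentration of the Error Covariance

**Lemma 5.** Let $v_t$ be i.i.d. $\mathcal N(0,\Theta)$ with $\Theta\succ0$. Let $\Sigma_0=Q$ and $\Sigma_{t+1}=F(\Phi_{v_t}(\Sigma_t))$. For every $n$ and every $\xi\ne0$,
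$$\mathbb E[\xi^T\Sigma_n\xi]\;\mathbb E\Big[\frac1{\xi^T\Sigma_n\xi}\Big]\le K\triangleq e^{4s/3}\beta^{s/3}. \tag{10}$$

*Proof.* Write $\operatorname{Ent}M=\mathbb E[M\log M]-\mathbb EM\log\mathbb EM$. We first note that if $0<h\le c\,\mathbb Eh$ with $c\ge1$, then
$$\operatorname{Ent}(h^2)\le2(1+\log c)\operatorname{Var}h. \tag{11}$$
To see this, let $\psi(y)=y^2\log y^2-y^2+1$. Then $\psi(1)=\psi'(1)=0$, and $\psi''\le4(1+\log c)$ on $(0,c]$. Combine this with $\operatorname{Ent}(h^2)\le a^2\,\mathbb E\psi(h/a)$, which holds for every $a>0$, at $a=\mathbb Eh$.

Fix $\theta\ne0$. Define $f_n(\Sigma)=\log\xi^T\Sigma\xi$ and, for $t<n$,
$$g_t(\Sigma,v)=f_{t+1}\big(F(\Phi_v(\Sigma))\big),\qquad f_t(\Sigma)=\frac1\theta\log\mathbb E_v\,e^{\theta g_t(\Sigma,v)} .$$
These functions are smooth, since $v$ enters only through its direction, which ranges over a compact set. By backward induction, $\Sigma\preceq c\Sigma'$ with $c\ge1$ implies $f_t(\Sigma)\le f_t(\Sigma')+\log c$. Since $\Phi_v(\Sigma)\preceq\beta\,\Phi_{v'}(\Sigma)$ for all $v,v'$, the oscillation of $g_t$ in $v$ is at most $\log\beta$.

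Let $M_t=e^{\theta f_t(\Sigma_t)}$, which is a martingale, and let $H_t=M_t|\nabla f_t|^2(\Sigma_t)$. Denote conditioning on $v_0,\dots,v_{t-1}$ by a subscript $t$. Apply (11) and Lemma 3 to $h=e^{\theta g_t/2}$, with $c=\beta^{|\theta|/2}$:
$$\operatorname{Ent}_tM_{t+1}\le(2+|\theta|\log\beta)\,\frac{\theta^2}{6}\,\mathbb E_t\big[M_{t+1}\|\nabla_ug_t\|^2\big].$$
By Lemma 4,
$$\mathbb E_t\big[M_{t+1}\|\nabla_ug_t\|^2\big]\le2s\Big(\mathbb E_tH_{t+1}-\mathbb E_t\big[M_{t+1}|\nabla_\Sigma g_t|^2\big]\Big).$$
Now $\nabla f_t=\mathbb E_t[M_{t+1}\nabla_\Sigma g_t]/M_t$. By Jensen's inequality, the last expectation is at least $H_t$. Therefore
$$\operatorname{Ent}_tM_{t+1}\le(2+|\theta|\log\beta)\,\frac{s\theta^2}{3}\,(\mathbb E_tH_{t+1}-H_t).$$

We have $\operatorname{Ent}M_n=\sum_{t<n}\mathbb E\operatorname{Ent}_tM_{t+1}$, and the bounds telescope. Since $|\nabla f_n|=1$, we have $H_n=M_n$, and so
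$$\operatorname{Ent}M_n\le(2+|\theta|\log\beta)\,\frac{s\theta^2}{3}\,\mathbb EM_n .$$

Let $L(\theta)=\log\mathbb E(\xi^T\Sigma_n\xi)^\theta$. The function $L(\theta)/\theta$ extends continuously to $0$, and its derivative is $\operatorname{Ent}M_n/(\theta^2\mathbb EM_n)$. Integrating over $[-1,1]$ gives $L(1)+L(-1)\le\frac s3(4+\log\beta)$, which is (10). ∎

#### 3) Choice of the Directions

Suppose first that $P^+\prec P$. Change the state coordinates so that
$$(P^+)^{-1}=P^{-1}+I. \tag{12}$$
Fix $\varepsilon\in(0,1)$. Let $\mathcal T=\{\Theta\succeq0:\operatorname{Tr}\Theta=1\}$, and for $\Theta\in\mathcal T$ take $v_t=\Theta^{1/2}\zeta_t$ with $\zeta_t$ i.i.d. standard normal.

We construct a stationary covariance. Choose $\ell>0$ with $AA^T/\varepsilon\preceq\ell Q$, so that $Q\preceq F(X)\preceq(1+\ell)Q$ for all $X$. Put $G_v=F\circ\Phi_v$ and $\eta=\ell/(1+\ell)$. If $\Sigma\preceq c\Sigma'$ with $c\ge1$, then
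$$G_v(\Sigma)\preceq G_v(\Sigma')+(c-1)\big(G_v(\Sigma')-Q\big)\preceq\big(1+\eta(c-1)\big)G_v(\Sigma').$$
Hence the matrices $\Sigma^{(n)}=G_{v_1}\circ\cdots\circ G_{v_n}(Q)$ increase to a limit $\Sigma\preceq(1+\ell\eta^n)\Sigma^{(n)}$. If $v\sim\mathcal N(0,\Theta)$ is independent of $\Sigma$, then $G_v(\Sigma)$ has the law of $\Sigma$.

Each $\mathbb E\Sigma^{(n)}$ is continuous in $\Theta$ by bounded convergence, and the convergence in $n$ is uniform. So $\bar\Sigma(\Theta)=\mathbb E\Sigma$ is continuous on $\mathcal T$. The matrix
$$\Psi(\Theta)\triangleq\mathbb E\,\frac{vv^T}{v^T\bar\Sigma(\Theta)v}$$
is also continuous. It is nonzero, and its range lies in the range of $\Theta$.

By Brouwer's theorem, the map $\Theta\mapsto\operatorname{proj}_{\mathcal T}(\Theta-\Psi(\Theta))$ has a fixed point $\Theta$, where the projection is Euclidean. This $\Theta$ minimizes $\operatorname{Tr}(\Psi(\Theta)\Theta')$ over $\Theta'\in\mathcal T$. Its range therefore lies in the eigenspace of the smallest eigenvalue of $\Psi(\Theta)$. The range of $\Psi(\Theta)$ then lies there too, so all eigenvalues of $\Psi(\Theta)$ are equal. Thus $\Theta\succ0$ and, for some $\gamma>0$,
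$$\mathbb E\,\frac{vv^T}{v^T\bar\Sigma v}=\gamma I. \tag{13}$$
We use this $\Theta$ from now on. Since $\Sigma^{(n)}$ has the law of $\Sigma_n$ in Lemma 5, inequality (10) holds for $\Sigma$ by bounded convergence.

#### 4) Bounding the Mean

We first show that $\gamma$ is not small. Let $J=\Phi_v(\Sigma)^{-1}+\varepsilon I$. The matrix $AJ^{-1}A^T+Q$ has the law of $\Sigma$, and $\det J\ge\beta/\det\Sigma$. Hence
$$\varphi(\mathbb EJ)\ge\mathbb E\varphi(J)\ge\log\beta\ge\varphi\big((P^+)^{-1}\big).$$
Let $c$ be the smallest number with $\mathbb EJ\preceq c(P^+)^{-1}$. Since $\varphi$ is strictly increasing, $c\ge1$.

The map $J\mapsto(AJ^{-1}A^T+Q)^{-1}$ is monotone and concave. Therefore
$$\mathbb E\,\Sigma^{-1}\preceq(AP^+A^T/c+Q)^{-1}\preceq cP^{-1}.$$
Next use (7), then (10) with $\xi=v$ conditionally on $v$, and then (13):
$$\mathbb EJ\preceq cP^{-1}+(sK\gamma+\varepsilon)I .$$
If $sK\gamma+\varepsilon<c$, then (12) gives $\mathbb EJ\prec c(P^+)^{-1}$, contradicting the choice of $c$. So $sK\gamma\ge1-\varepsilon$, that is,
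$$\rho\gamma\ge1/\kappa_\varepsilon,\qquad\kappa_\varepsilon\triangleq\beta K/(1-\varepsilon).$$

By the concavity of $\Phi_v$ and (13),
$$\mathbb E\Phi_v(\Sigma)\preceq\bar\Sigma-\rho\gamma\bar\Sigma^2\preceq(\bar\Sigma^{-1}+\rho\gamma I)^{-1}\preceq(\bar\Sigma^{-1}+I/\kappa_\varepsilon)^{-1}. \tag{14}$$
Let $d$ be the smallest number with $\bar\Sigma\preceq dP$, and suppose $d>\kappa_\varepsilon$. Then (12) and (14) give $\mathbb E\Phi_v(\Sigma)\preceq dP^+$. By stationarity,
$$\bar\Sigma\preceq A\,\mathbb E\Phi_v(\Sigma)A^T+Q\preceq dAP^+A^T+Q\prec dP,$$
a contradiction. Thus $\bar\Sigma\preceq\kappa_\varepsilon P$, and (14) yields $\mathbb E\Phi_v(\Sigma)\preceq\kappa_\varepsilon P^+$.

#### 5) Removing the Perturbations

Since $\Sigma^{(t)}\preceq\Sigma$, these two bounds hold at every time for the recursion of Lemma 5. For fixed $t$, the means in that recursion are continuous in $\varepsilon\ge0$, $s$, $Q\succ0$ and $\Theta\in\mathcal T$, by bounded convergence. Let $\varepsilon\to0$ along a sequence for which $\Theta$ converges. This proves (3) when $P^+\prec P$, because $\beta K=\kappa(s)$. Return to the original coordinates and rescale $\Theta$ to unit trace, which does not change the code.

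For a general admissible pair and $\tau>0$, the pair $(P+\tau I,P^+)$ satisfies the strict inequality. It is admissible for the source $(A,Q+\tau I)$ at an SNR that tends to $s$ as $\tau\to0$. The same limiting argument proves (3). Lemmas 1(b) and 2 now give (4). ∎

*Proof of Corollary 1.* Let $\Pi$ and $L$ be the Riccati solution and the gain for perfect state feedback. Completing squares, the total expected cost over $t<T$ equals
$$TJ_0+\sum_{t<T}\mathbb E\big[(u_t+LS_t)^TN(u_t+LS_t)\big]+\mathbb E\big[S_0^T\Pi S_0-S_T^T\Pi S_T\big]$$
for a matrix $N\succ0$. Both ends know the past controls, so subtracting their effect gives the uncontrolled source with the same estimation errors. The $t$-th summand is at least $\operatorname{Tr}(L^TNLP_t^+)$, with equality for $u_t=-L\,\mathbb E[S_t|Y^t,U]$.

A strategy with finite cost $J$ has finite distortion, and $\mathbb E\|S_T\|^2$ is bounded along some sequence of horizons. Lemma 2 gives an admissible pair with $\operatorname{Tr}(L^TNLP^+)\le J-J_0$. By (3) and Lemma 1(b), a linear strategy has cost at most $J_0+\kappa(s)(J-J_0)$. ∎

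### B. Proof of Theorem 2

Write $\rho'=s'/(1+s')$.

#### 1) Proof of Sufficiency

Let $(P,P^+)$ be admissible at SNR $s$, and diagonalize
$$I-P^{-1/2}P^+P^{-1/2}=\sum_i\delta_i\xi_i\xi_i^T$$
with orthonormal $\xi_i$ and $0\le\delta_i<1$. Under (5),
$$\sum_i\delta_i\le-\sum_i\log(1-\delta_i)\le\log\beta\le\rho'.$$
Choose probabilities $p_i\ge\delta_i/\rho'$. Run the innovations code at SNR $s'$, with i.i.d. directions equal to $P^{-1/2}\xi_i$ with probability $p_i$. Then $\mathbb E\Phi_v(P)\preceq P^+$.

Since $\Sigma_0=Q\preceq P$, concavity and monotonicity give $\mathbb E\Sigma_t\preceq P$ by induction. Lemmas 1(b) and 2 yield $D_{\rm lin}(s')\le D_{\rm RD}(s)\le D^*(s)$.

#### 2) Proof of Necessity

We use sources that produce $\nu$ degrees of freedom per channel use and tolerate a long delay.

**Lemma 6.** For every $\nu>1$, $s>0$ and $\delta>0$, there is a source satisfying Assumption 1 such that
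$$D^*(s)\le\nu\beta^{-1/\nu}+\delta,\qquad D_{\rm lin}(s')\ge\nu-\rho'-\delta\quad\text{for all }s'>0 .$$

*Proof.* Fix a small $\eta>0$ and put $d=\lceil\nu\rceil$. Let $f$ be a Fejér mean, of high order, of the indicator of $\{|\omega|\le\pi\nu/d\}$. It is a trigonometric polynomial with values in $[0,1]$ and mean $\nu/d$. By spectral factorization, there is a finite moving average $V_t$ of i.i.d. vectors $N_t\sim\mathcal N(0,I_d)$ whose $d$ components are independent with spectral density $f$.

The covariance of $n$ consecutive samples of $V$ has trace $\nu n$ and eigenvalues at most $1$. By Szegő's eigenvalue distribution theorem [18], for all large $n$ at least $\lceil(\nu-\eta)n\rceil$ of its eigenvalues are at least $1-\eta$. Call the corresponding principal components *leading*, keeping exactly that many.

*A nonlinear code.* Scale the leading components of each block to unit variance and send them during the next $n$ channel uses. By Shannon's source-channel theorem for i.i.d. Gaussian variables [19], for large $n$ the mean square error per component can be made at most $\beta^{-1/\nu}+\eta$. The other components have total variance at most $\eta(1+\nu)n$. Fix such an $n$. Then $V_{t-2n}$ is estimated from $Y^{t-1}$ with average error at most $\nu\beta^{-1/\nu}+O(\eta)$.

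*Linear codes.* Take the normalized leading components of $T$ consecutive samples. Give the decoder $U$ and all $T+O(1)$ channel outputs available by the last estimate. The variables are jointly Gaussian, so the conditional covariance of these components has eigenvalues $\mu_i\le1$, at most $T+O(1)$ of which differ from $1$. The capacity bound, which also holds with feedback, gives
$$\sum_i\log(1/\mu_i)\le T\log(1+s')+o(T).$$
By the concavity of $1-e^{-x}$, it follows that $\sum_i(1-\mu_i)\le T\rho'+o(T)$. The average error in $V_{t-2n}$ is thus at least $(1-\eta)(\nu-\eta-\rho')$.

*A state-space model.* Let the state be a shift register for $N_t,N_{t-1},\dots$, long enough that $V_{t-2n}$ is a linear function $B$ of its contents. Take $Q=\operatorname{diag}(I_d,\tau I)$. The first block of $S_t$ is exactly $N_t$, and $BS_t-V_{t-2n}$ has variance $O(\tau)$ after a finite transient.

Measure error by $\|Bx\|^2+\tau\|x\|^2$, which is Euclidean after a change of coordinates. The state covariance is bounded. Hence, uniformly over encoders, the minimum error in this norm differs from the minimum error in $V_{t-2n}$ by $O(\sqrt\tau)$. Choose $\eta$ small, and then $\tau$. ∎

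If $\rho'<\log\beta$, then $\rho'<\nu(1-\beta^{-1/\nu})$ for large $\nu$. Lemma 6 with small $\delta$ gives a source with $D_{\rm lin}(s')>D^*(s)$. ∎

### C. Proof of Theorem 3

(a) Let $y_1\ge\dots\ge y_k\ge0$ be the positive parts of the base-$\beta$ logarithms of the eigenvalues of $P^{-1}\Sigma_t$. Define $z_i$ in the same way for $P^{-1}\Sigma_t^+$, and $y_i'$ for $P^{-1}\Sigma_{t+1}$. The chosen direction divides the largest eigenvalue by $\beta$. So the $z_i$ are the sorted list $(y_1-1)_+,y_2,\dots,y_k$. We claim that
$$\sum_{i\le j}y_i'\le1+\sum_{i\le j}z_i\qquad\text{for all }j. \tag{15}$$

In coordinates with $P=I$, the matrix $(P^+)^{-1}$ has eigenvalues at least $1$, with product at most $\beta$. By Horn's product inequality [20, Thm. 3.3.4], the product of any given number of leading eigenvalues of $(P^+)^{-1}\Sigma_t^+$ is at most $\beta$ times the corresponding product for $\Sigma_t^+$. Also, for $c\ge1$,
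$$\Sigma_{t+1}-cP\preceq A(\Sigma_t^+-cP^+)A^T.$$
So $P^{-1}\Sigma_{t+1}$ has no more eigenvalues above $c$ than $(P^+)^{-1}\Sigma_t^+$ has. These two facts prove (15).

Put $a_j=1+\sum_{i=j}^{k-1}1/i$. We show by induction on $t$ that $\sum_{i\le j}y_i\le ja_j$ for all $j$. This holds at $t=0$ because $Q\preceq P$. By (15), it suffices to prove $\sum_{i\le j}z_i\le ja_j-1$.

If $y_1\le1$, this sum is at most $\min(j,k-1)\le ja_j-1$. If $y_1>1$, it equals one of two quantities. The first is $\sum_{i\le j}y_i-1\le ja_j-1$. The second, possible only for $j<k$, is $y_2+\dots+y_{j+1}\le ja_{j+1}=ja_j-1$. This completes the induction, and $y_1\le a_1\le2+\log k$.

(b) Apply Lemma 6 with $s'=s$ and $\alpha=1/\nu$. The supremum is at least $(1-\alpha\rho)\beta^\alpha$ for every $\alpha\in(0,1)$. The choice $\alpha=1/\rho-1/\log\beta$ lies in $(0,1)$ because $\rho<\log\beta<s$, and it gives (6). ∎

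## V. Conclusion and Future Work

For Gauss-Markov sources with positive definite process noise and rank-one AWGN channels with feedback, we showed that time-varying linear codes attain the optimal average error within a factor that depends only on the SNR. The causal rate-distortion bound is accurate to the same factor. We also determined the exact worst-case power cost of linear coding.

The best distortion factor remains open. It lies between (6) and $\kappa(s)$. Both tend to $1$ at low SNR, but at high SNR the first is nearly linear in $s$ and the second is superexponential. Theorem 3(a) gives a polynomial bound only when the dimension is fixed. A polynomial bound for all dimensions would be the natural next step. The covariance $\Theta$ in Theorem 1 comes from a fixed-point theorem, and computing it efficiently is also open.

## References

[1] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over Gaussian channels with feedback," *Allerton Conf.*, 2023. arXiv:2310.11747.

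[2] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[3] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

[4] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[5] A. Gorbunov and M. S. Pinsker, "Prognostic epsilon entropy of a Gaussian message and a Gaussian source," *Probl. Peredachi Inf.*, vol. 10, 1974.

[6] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] J. S. Freudenberg, R. H. Middleton, and J. H. Braslavsky, "Minimum variance control over a Gaussian communication channel," *American Control Conf.*, 2008.

[8] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

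[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[10] P. A. Stavrou, J. Østergaard, and C. D. Charalambous, "Zero-delay rate distortion via filtering for vector-valued Gaussian sources," arXiv:1810.00298, 2018.

[11] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[12] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, 2006.

[13] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," *Comm. Pure Appl. Math.*, vol. 78, 2025.

[14] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

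[15] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[16] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[17] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," *ACM Symp. Theory of Computing*, 1987.

[18] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.

[19] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[20] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
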